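\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\TT}{\mathbb T}
\newcommand{\RX}{\left]-\infty,+\infty\right]}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\sffamily The entropies whose best estimates\\ converge for every integrable function}
\author{Claude}
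\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The theory of strong rotundity shows that best entropy estimates converge when the unknown function has finite entropy. We determine the entropies for which this hypothesis can be dropped. A Legendre integrand on a Euclidean space gives convergence for every moment system, in norm or equivalently in measure, if and only if its Fitzpatrick function grows at most linearly. This covers the Burg and log-determinant entropies in all dimensions. For trigonometric and algebraic moments in one variable, a strongly rotund entropy on $[0,\infty[$ recovers every density if and only if $\phi(2u)-2\phi(u)=O(u)$. For every other such entropy, a subsequence of the estimates of a generic density tends to zero in measure.
\end{abstract}

\section{Introduction}

Throughout, $E$ is a Euclidean space, $S$ is a compact metric space and $\mu$ is a finite nonzero Borel measure on $S$. The spaces $L^1_E=L^1_E(S,\mu)$ and $L^\infty_E$ are paired in the usual way. We write $B(v,r)$ for a closed ball and $t^+$ for $\max\{t,0\}$. For a proper lower semicontinuous convex function $\phi:E\to\RX$, with conjugate $\phi^*$, let $I_\phi(x):=\int_S\phi(x)\dd\mu$.

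A \emph{moment system} is an increasing sequence of finite-dimensional subspaces $V_n\subseteq L^\infty_E$, containing the constants, such that the norm closure of $\bigcup_nV_n$ contains $C(S,E)$. To estimate an unknown $x\in L^1_E$ from its moments, one considers
\begin{align*}
(P_n)&\qquad \inf\big\{I_\phi(y)\mid y\in L^1_E,\ \scal{q}{y-x}=0\ \ \forall q\in V_n\big\},\\
(D_n)&\qquad \sup\big\{\scal{q}{x}-I_{\phi^*}(q)\mid q\in V_n\big\}.
\end{align*}
In our settings $(D_n)$ has a solution $q_n$, and the \emph{best entropy estimate}
\[
T_nx:=\nabla\phi^*(q_n)
\]
is well defined. If it satisfies the constraints, then it is the unique solution of $(P_n)$ by the Fenchel--Young inequality. For the Burg entropy it need not satisfy them, and it is then the generalized solution studied in \cite{BL93,CM}.

The basic question is whether $T_nx\to x$. Weak convergence was studied by Mead and Papanicolaou \cite{MP}, Lewis \cite{Lew}, and Borwein and Lewis \cite{BL91a}. Norm convergence was proved for the Boltzmann--Shannon entropy in \cite{BL91b} and for other entropies in \cite{TV,BL94}. Borwein and Yao \cite{BY} extended the underlying theory of strong rotundity to integrands on $E$, and related it to a theorem of Visintin \cite{Vis}. They also illustrated the difficulties with the Burg entropy and with convergence in measure when weak compactness is missing.

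These norm convergence theorems assume that $I_\phi(x)<+\infty$, which cannot be checked from finitely many moments. Without this assumption the optimal values tend to $+\infty$, and neither compact level sets nor the Kadec property can be used. One special case is known from the theory of orthogonal polynomials. By results of Rakhmanov \cite{Rak} and M\'at\'e, Nevai and Totik \cite{MNT}, the Burg estimates on the circle converge for every density that is positive almost everywhere. Van Assche \cite{VA} proved Rakhmanov's theorem for matrix measures.

We characterize the entropies that need no finiteness assumption, in two settings.
\begin{enumerate}
\item[(A)] \emph{Arbitrary moment systems} (Theorem~\ref{t:A}). A Legendre integrand gives convergence for all moment systems, and all integrable $x$ with values in $\inte\dom\phi$, if and only if
\begin{equation}\label{e:Gamma}
\Gamma(v,v^*):=\sup_{u\in\inte\dom\phi}\scal{\nabla\phi(u)-v^*}{v-u}
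\end{equation}
grows at most linearly in $v$ on $\inte\dom\phi$, for each $v^*\in\inte\dom\phi^*$. The theorem of Rakhmanov and M\'at\'e--Nevai--Totik for densities is a special case.
\item[(B)] \emph{Trigonometric and Hausdorff moments} (Theorem~\ref{t:B}). A strictly convex superlinear integrand with domain $[0,\infty[$ gives convergence for all densities if and only if
\begin{equation}\label{e:G}
\phi(2u)-2\phi(u)=O(u)\qquad(u\to\infty).
\end{equation}
If \eqref{e:G} fails, then the estimates of a generic density diverge even in measure.
\end{enumerate}
As far as we know, both characterizations are new. No integrand in (B) satisfies the condition in (A), so the positive part of (B) depends on the structure of the classical moments.

Several of our tools are classical. Up to the pairing $\scal v{v^*}$, the function $\Gamma$ is the Fitzpatrick function \cite{Fit} of $\partial\phi$, and we use it in a monotonicity argument of Minty--Browder type. The weighted inequality behind (B) is proved in the manner of Helson--Szeg\H o \cite{HS} and Cotlar--Sadosky \cite{CS}. The analytic cut-off that accompanies it is familiar from the interpolation of Hardy spaces \cite{Kis}.

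\subsection{Organization of the paper}
Section~\ref{s:prelim} fixes notation and treats the dual problem. Section~\ref{s:A} proves (A). In Section~\ref{s:trunc} we show how to truncate a trigonometric polynomial without raising its degree. Section~\ref{s:B} proves (B), and Section~\ref{s:ex} contains examples.

\section{Preliminary results}\label{s:prelim}

\subsection{Legendre integrands}

A proper lower semicontinuous convex function $\phi$ is \emph{Legendre} if it is essentially smooth and essentially strictly convex. We then put $U:=\inte\dom\phi$ and $U^*:=\inte\dom\phi^*$.

\begin{fact}[Rockafellar]\label{f:Leg}
\emph{(See \cite[Theorems 13.3, 23.3, 26.1 and 26.5]{Roc}.)}
Let $\phi$ be Legendre. Then $\phi^*$ is Legendre, and $\nabla\phi:U\to U^*$ is a homeomorphism with inverse $\nabla\phi^*$. If $a\in\dom\phi^*\setminus U^*$ and $p\in U^*$, then $(\phi^*)'(a;p-a)=-\infty$. The recession function of $\phi^*$ is the support function of $U$.
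\end{fact}

\begin{lemma}\label{l:dual}
Let $\phi$ be Legendre and let $x\in L^1_E$ take values in $U$. Then $(D_n)$ has a unique solution $q_n$, and $q_n\in U^*$ almost everywhere. If $p\in V_n$ takes values in a compact subset of $U^*$, then $\scal{q_n-p}{T_nx-x}$ is integrable and
\begin{equation}\label{e:VI}
\int_S\scal{q_n-p}{T_nx-x}\dd\mu\le0.
\end{equation}
\end{lemma}
\begin{proof}
The dual objective is concave and upper semicontinuous, and it is finite at each constant $v^*\in U^*$. Let $q\in V_n\setminus\{0\}$. As $t\to\infty$, the quotient $(\phi^*(v^*+tq)-\phi^*(v^*))/t$ increases to $\sup_{u\in U}\scal qu$. This exceeds $\scal qx$ wherever $q\ne0$, because $U$ is open. Hence the objective tends to $-\infty$ on every ray from $v^*$, and it has a maximizer $q_n$.

As $t\downarrow0$, the integrable functions $(\phi^*(q_n+t(p-q_n))-\phi^*(q_n))/t$ decrease. By optimality their integrals are at least $\scal{p-q_n}{x}$. Their limit is therefore integrable and obeys the same bound. By Fact~\ref{f:Leg}, $q_n\in U^*$ almost everywhere and the limit is $\scal{p-q_n}{\nabla\phi^*(q_n)}$. This gives \eqref{e:VI}. Uniqueness follows from the strict convexity of $\phi^*$ on $U^*$.
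\end{proof}

\subsection{The classical moment problems}\label{ss:class}

Let $m$ be normalized Lebesgue measure on the unit circle $\TT$, whose points we write as $z=e^{i\theta}$ with $|\theta|\le\pi$. We put ${\rm d}\mu=\omega\dd m$ and treat two cases together.
\begin{enumerate}
\item[(C)] $\omega=1$, and $V_n$ consists of the real trigonometric polynomials of degree at most $n$.
\item[(I)] $\omega=|\sin\theta|$, densities are even, and $V_n$ consists of the even real trigonometric polynomials of degree at most $n$.
\end{enumerate}
Under the substitution $t=\cos\theta$, case (I) is the Hausdorff moment problem on $[-1,1]$ with a multiple of Lebesgue measure. Let $\mathcal D$ be the set of nonzero nonnegative functions in $L^1(\mu)$, even in case (I). It is a Baire space.

Let $\mathcal S$ be the class of integrands $\phi:\RR\to\RX$ with domain $[0,\infty[$ that are continuous and strictly convex there and satisfy $\phi(u)/u\to\infty$ as $u\to\infty$. For these, $I_\phi$ is strongly rotund \cite{BL94,BY}. We normalize $\phi(0)=0$, write $\phi'$ for the right derivative, and put $\psi:=\phi^*$. The function $\psi'$ is continuous and nondecreasing, with limits $0$ and $+\infty$. Since $y=\psi'(t)$ means that $t\in\partial\phi(y)$, it implies
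\begin{equation}\label{e:sub}
\phi'(a)\le t\quad(0<a<y),\qquad \phi'(a)\ge t\quad(a\ge y,\ a>0).
\end{equation}
We have
\[
\tfrac u2\big(\phi'(u)-\phi'(\tfrac u2)\big)\le\phi(2u)-2\phi(u)=2\int_0^u\big(\phi'(2a)-\phi'(a)\big)\dd a .
\]
Thus \eqref{e:G} holds if and only if $\sup_{u\ge1}(\phi'(2u)-\phi'(u))<\infty$, that is, if and only if
\begin{equation}\label{e:log}
\phi'(c)-\phi'(a)\le C\log(2c/a)\qquad(1\le a\le c).
\end{equation}

\begin{lemma}\label{l:dual2}
Let $\phi\in\mathcal S$ and $x\in\mathcal D$. Then $(D_n)$ has a solution, and $T_nx$ is the only function $\psi'(q)$ with $q\in V_n$ that satisfies the constraints of $(P_n)$. The map $T_n:\mathcal D\to C(\TT)$ is continuous.
\end{lemma}
\begin{proof}
We have $\psi\ge0$, and $\psi$ is superlinear at $+\infty$. Also $\scal qx<0$ for each nonzero $q\le0$ in $V_n$. So the dual objective tends to $-\infty$ on every ray, and its maximizers form a nonempty compact set. They are its critical points, that is, the $q$ for which $\psi'(q)$ is feasible. Each such $\psi'(q)$ is the unique solution of $(P_n)$. If $x_k\to x$, then the concave dual objectives converge locally uniformly. Their maximizers are therefore bounded and cluster only at maximizers for $x$.
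\end{proof}

For real $f\in L^1(m)$, let $\mathcal Hf(z):=\int\frac{\zeta+z}{\zeta-z}f(\zeta)\dd m(\zeta)$. We identify analytic functions with their boundary values, so that $\re\mathcal Hf=f$ on $\TT$. The norms $\|\cdot\|_2$ below are taken with respect to $m$.

\begin{fact}[M.~Riesz, Kolmogorov]\label{f:RK}
\emph{(See \cite[Chapter III]{Gar}.)}
The operator $\mathcal H$ maps $L^p(m)$ boundedly into the Hardy space $H^p$ for $1<p<\infty$, and $m\{|\mathcal Hf|>t\}\le Ct^{-1}\int|f|\dd m$ for $t>0$.
\end{fact}

\section{Legendre integrands and arbitrary moment systems}\label{s:A}

In this section $\phi$ is Legendre. The function $\Gamma$ of \eqref{e:Gamma} is convex in each variable. For $v\in U$ and $v^*\in U^*$, the gradient inequality and monotonicity give
\[
0\le\Gamma(v,v^*)\le\phi(v)+\phi^*(v^*)-\scal v{v^*},\qquad \Gamma(v,\nabla\phi(v))=0 .
\]
In particular, $\Gamma(v,\cdot)$ is continuous on $U^*$, and the hypothesis of the next result is implied by $I_\phi(x)<+\infty$.

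\begin{proposition}\label{p:A}
Let $x\in L^1_E$ take values in $U$, and suppose that $\Gamma(x,v^*)$ is integrable for every $v^*\in U^*$. Then $\|T_nx-x\|_1\to0$ for every moment system.
\end{proposition}
\begin{proof}
Write $x_n:=T_nx$, so that $q_n=\nabla\phi(x_n)$. Each compact $K\subseteq U^*$ lies in a polytope with vertices in $U^*$. By convexity, $\sup_K\Gamma(x,\cdot)$ has an integrable majorant.

By definition, $\scal{q_n-p'}{x_n-x}\ge-\Gamma(x,p')$ for all $p'$. Taking $p'=p+r(x_n-x)/\|x_n-x\|$, we get the pointwise inequality
\begin{equation}\label{e:coer}
r\|x_n-x\|\le\scal{q_n-p}{x_n-x}+\sup_{B(p,r)}\Gamma(x,\cdot)\qquad\text{if }B(p,r)\subseteq U^* .
\end{equation}
With $p$ constant, \eqref{e:VI} and \eqref{e:coer} show that $(x_n)$ is bounded in $L^1_E$. For continuous $p:S\to U^*$, put
\[
e_n(p):=\scal{q_n-p}{x_n-x}+\Gamma(x,p)\ge0 .
\]
Approximating $p$ uniformly by elements of $V_n$ and using \eqref{e:VI}, we obtain
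\begin{equation}\label{e:en}
\limsup_n\int e_n(p)\dd\mu\le\int\Gamma(x,p)\dd\mu .
\end{equation}

\emph{Step 1: test functions.} Let $p_0:S\to U^*$ be a Borel version of $\nabla\phi(x)$, and let $\sigma$ be any finite Borel measure on $S$. We claim that there are continuous $p_k:S\to U^*$ with
\begin{equation}\label{e:pk}
p_k\to p_0\ \text{ in $(\mu+\sigma)$-measure},\qquad\int\Gamma(x,p_k)\dd\mu\to0 .
\end{equation}
Fix $v^*\in U^*$ and increasing compact convex sets $K_k\ni v^*$ with union $U^*$. Let $\tilde p_k$ equal $p_0$ where $p_0\in K_k$, and $v^*$ elsewhere. Then $\int\Gamma(x,\tilde p_k)\dd\mu=\int_{\{p_0\notin K_k\}}\Gamma(x,v^*)\dd\mu\to0$. Each $\tilde p_k$ is the $(\mu+\sigma)$-almost everywhere limit of continuous $K_k$-valued functions. Dominated convergence now gives \eqref{e:pk}.

\emph{Step 2: convergence in measure.} By \eqref{e:en} and \eqref{e:pk}, every subsequence has a further subsequence $(n_k)$ such that, after relabeling the $p_k$, we have $e_{n_k}(p_k)\to0$ and $p_k\to p_0$ almost everywhere. Work at a point of $S$ where this holds, and take any $r>0$ with $B(x,r)\subseteq U$. Strict convexity gives
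\[
c:=\min_{\|d\|=1}\scal{\nabla\phi(x+rd)-\nabla\phi(x)}{d}>0 .
\]
If $\|x_{n_k}-x\|\ge r$, then monotonicity along the segment from $x$ to $x_{n_k}$ gives
\[
e_{n_k}(p_k)\ge(c-\|p_k-p_0\|)\,\|x_{n_k}-x\| .
\]
This is impossible for large $k$. Hence $x_n\to x$ in measure.

\emph{Step 3: convergence in norm.} Let $A_n:=\{\|x_n-x\|>1\}$. Then $\mu(A_n)\to0$ and $\int_{S\setminus A_n}\|x_n-x\|\dd\mu\to0$. Let $\sigma$ be a weak$^*$ limit of a subsequence of the measures $1_{A_n}\|x_n-x\|\,\mu$. Put $r(p):=\min\{1,\frac12\operatorname{dist}(p,E\setminus U^*)\}$. For continuous $p:S\to U^*$, \eqref{e:coer} gives $r(p)\|x_n-x\|\le e_n(p)+g$, where $g$ is integrable and independent of $n$. Integrating over $A_n$ and using \eqref{e:en}, we get
\[
\int r(p)\dd\sigma\le\int\Gamma(x,p)\dd\mu .
\]
Applying this to the functions in \eqref{e:pk} yields $\int r(p_0)\dd\sigma=0$. Thus $\sigma=0$, and $\|x_n-x\|_1\to0$.
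\end{proof}

\begin{theorem}[Arbitrary moment systems]\label{t:A}
Let $\phi:E\to\RX$ be Legendre. The following are equivalent.
\begin{enumerate}
\item[\rm(i)] $\sup_{v\in U}\Gamma(v,v^*)/(1+\|v\|)<\infty$ for every $v^*\in U^*$.
\item[\rm(ii)] $\|T_nx-x\|_1\to0$ for every $(S,\mu)$, every moment system, and every $x\in L^1_E$ with values in $U$.
\item[\rm(iii)] $T_nx\to x$ in measure for every moment system on $[0,1]$ with Lebesgue measure, and every $x\in L^1_E$ with values in $U$.
\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p:A} gives (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii) is clear. Suppose that (i) fails. Then there are $v^*\in U^*$ and $u_j,v_j\in U$ with
\[
G_j:=\scal{\nabla\phi(u_j)-v^*}{v_j-u_j}\ge j(1+\|v_j\|).
\]
We may assume that $(u_j-v_j)/\|u_j-v_j\|$ tends to a unit vector $e$. Replacing $v^*$ by $v^*+\eps e\in U^*$ increases $G_j$ by at least $\frac\eps2\|u_j-v_j\|$ for large $j$. So we may also assume that the vectors $d_j:=(u_j-v_j)/G_j$ satisfy $\|d_j\|\le D$ for some $D>0$.

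\emph{Step 1: a building block.} Put $v_0:=\nabla\phi^*(v^*)$. Then $v_j\ne v_0$, since $G_j>0$. Choose $c>0$ such that $B(v_0,2c)\subseteq U$ and $\|\nabla\phi-v^*\|<1/(4D)$ on this ball. For $0\le t\le c/(2D)$ let
\[
y_\pm:=v_0-td_j\pm ce,\qquad g(t):=\tfrac12\sum_\pm\scal{\nabla\phi(y_\pm)-v^*}{y_\pm-v_0}.
\]
Then $c/2\le\|y_\pm-v_0\|\le3c/2$ and $0<g(t)<c/(2D)$. By continuity we can fix $t>0$ with $g(t)=t$.

Put $v':=v_0-c(v_j-v_0)/\|v_j-v_0\|$. Let $(X,Y)$ be a random pair with values
\[
(v_0,y_+),\quad(v_0,y_-),\quad(v_j,u_j),\quad(v',v'),
\]
taken with probabilities proportional to $\frac12$, $\frac12$, $t/G_j$ and $t\|v_j-v_0\|/(cG_j)$. Direct computation gives
\begin{equation}\label{e:block}
\mathbb EX=\mathbb EY=v_0,\qquad\mathbb E\scal{\nabla\phi(Y)}{Y-X}=0 .
\end{equation}
Moreover, $\|Y-v_0\|\ge c/2$ when $X=v_0$, and the error $\mathbb P(X\ne v_0)+\mathbb E\|X-v_0\|$ is $O(1/j)$.

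\emph{Step 2: iteration.} Start with $x^1\equiv v_0$ and $\mathcal P_1=\{[0,1]\}$. Suppose that $x^k$ is constant on the intervals of a finite partition $\mathcal P_k$. Take a block with error at most $2^{-k-1}$. On each interval where $x^k=v_0$, let $(x^{k+1},y^k)$ be a step function distributed as $(X,Y)$. On the other intervals put $x^{k+1}=y^k=x^k$. Let $\mathcal P_{k+1}$ be a refinement of $\mathcal P_k$, of mesh at most $2^{-k}$, on whose intervals $x^{k+1}$ and $y^k$ are constant.

The martingale $(x^k)$ converges in $L^1_E$ to some $x$. It is eventually constant at each point, so $x$ takes values in $U$. The set where $x^k=v_0$ for all $k$ has measure at least $\frac12$, and there $\|y^k-x\|\ge c/2$ for all $k$.

Let $V_{2k-1}$ be the space of $E$-valued step functions on $\mathcal P_k$, and let $V_{2k}:=V_{2k-1}+\RR\,\nabla\phi(y^k)$. This is a moment system. By \eqref{e:block}, $y^k-x^{k+1}$ annihilates $V_{2k}$. So does $x^{k+1}-x$, because $V_{2k}\subseteq V_{2k+1}$. By the gradient inequality, $\nabla\phi(y^k)$ solves $(D_{2k})$. Hence $T_{2k}x=y^k$, and (iii) fails.
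\end{proof}

\section{Truncation of trigonometric polynomials}\label{s:trunc}

In this section we are in case (C) or (I), and $\phi\in\mathcal S$ satisfies \eqref{e:G}. Constants $C$ depend only on $\phi$. Our aim is to approximate a truncation of the dual polynomial by a nonnegative polynomial of the same degree.

We first replace $\phi'$ by the function
\[
L(\zeta):=\int_{]1,\infty[}\frac{\zeta}{\zeta+s}\dd\phi'(s),
\]
which is analytic off $]-\infty,-1]$.

\begin{lemma}\label{l:L}
\begin{enumerate}
\item[\rm(i)] For $a\ge1$ we have $|L(a)-\phi'(a)|\le C$ and $aL'(a)\le C$. For $\re\zeta\ge0$ we have $|L(\zeta)|\le C\log(2+|\zeta|)$. For real $t$, the number $\im L(it)$ has the sign of $t$ and modulus at most $C$.
\item[\rm(ii)] Let $\zeta=a+it$ with $a\ge1$, let $c\ge1$, and put $Z:=c+L(\zeta)-L(a)$. Then
\[
\re(Z\bar\zeta)\ge ca,\qquad a|Z|^2\le Cc\re(Z\bar\zeta).
\]
\end{enumerate}
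\end{lemma}
\begin{proof}
(i): By \eqref{e:log}, the measure ${\rm d}\phi'$ has mass at most $C$ on each interval $]s,2s]$ with $s\ge1$. The bounds follow by summing over dyadic intervals in
\begin{gather*}
\phi'(a)-\phi'(1)-L(a)=\int_{]1,a]}\frac{s\dd\phi'(s)}{a+s}-\int_{]a,\infty[}\frac{a\dd\phi'(s)}{a+s},\\
L'(a)=\int\frac{s\dd\phi'(s)}{(a+s)^2},\qquad \im L(it)=\int\frac{ts\dd\phi'(s)}{t^2+s^2},
\end{gather*}
and by using $|\zeta/(\zeta+s)|\le\min\{1,|\zeta|/s\}$.

(ii): We have
\[
Z-c=\int\frac{its\dd\phi'(s)}{(a+s)(\zeta+s)},\qquad \re\frac{it\bar\zeta}{\zeta+s}=\frac{t^2(2a+s)}{|\zeta+s|^2}.
\]
Put $J:=\int st^2|\zeta+s|^{-2}\dd\phi'(s)$. Then $\re(Z\bar\zeta)\ge ca+J$. By the Cauchy--Schwarz inequality, $|Z-c|^2\le JL'(a)\le CJ/a$. Thus $a|Z|^2\le2c^2a+2CJ$, which proves (ii).
\end{proof}

Fix $q\in V_n$, put $y:=\psi'(q)$, and fix $\lambda\ge\max\{1,\int y\dd\mu\}$. Define
\begin{equation}\label{e:data}
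\ell:=\phi'(\lambda/\omega),\qquad v:=\omega y/\lambda,\qquad b:=1+(\ell-q)^+ .
\end{equation}
Thus $\int v\dd m\le1$. By \eqref{e:log}, $\ell\in L^p(m)$ for all $p<\infty$. Let $\ell_n$ be the Fourier partial sum of $\ell$ of degree $n$. Then $d_n(\lambda):=\|\ell-\ell_n\|_2$ tends to $0$ for each fixed $\lambda$.

In case (C) put $v^\sharp:=0$. In case (I) let $v^\sharp$ be the even function given by
\[
v^\sharp(\theta):=\int_\theta^{\pi/2}\frac{v(t)}{t}\dd t\quad(0\le\theta\le\tfrac\pi2),\qquad
v^\sharp(\theta):=\int_{\pi/2}^{\theta}\frac{v(t)}{\pi-t}\dd t\quad(\tfrac\pi2\le\theta\le\pi).
\]
It is bounded, because $v=O(\omega)$. Put
\[
\xi:=1+v+v^\sharp,\qquad N:=\mathcal H\xi .
\]
Then $\re N\ge1$, and $N\in H^p$ for all $p<\infty$.

By Fubini's theorem and Hardy's inequality, the linear map $v\mapsto v^\sharp$ is bounded on $L^1$ and on $L^2$. So $v\mapsto N-1$ is bounded on $L^2$ and of weak type $(1,1)$. Also $|1-1/N|\le\min\{1,|N-1|\}$. Using the $L^2$ bound for $v1_{\{v\le1\}}$ and the weak type bound for $v1_{\{v>1\}}$, we obtain
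\begin{equation}\label{e:cut}
\|1-1/N\|_2^2\le C\int\min\{v,v^2\}\dd m .
\end{equation}

\begin{proposition}\label{p:weight}
Let $\gamma\in L^\infty(m)$ be a complex function with $\hat\gamma(j)=0$ for $0\le j\le n$, and let $F:=\sum_{j>n}\hat\gamma(j)z^j$. Then
\[
\int\frac{b\,|F|^2}{|N|^2}\dd m\le C\int\frac{b\,|\gamma|^2}{1+v}\dd m .
\]
\end{proposition}
\begin{proof}
Denote the integral on the right by $Y$. Write $\gamma=F+\overline G$, where $G$ is analytic and $G(0)=0$. Both $F$ and $G$ belong to $H^p$ for all $p<\infty$.

\emph{Step 1: a multiplier.} Let $C_0:=1+\sup_{a\ge1}|L(a)-\phi'(a)|$, and on $\TT$ put
\[
\Omega:=\frac{C_0+L(\lambda N/\omega)-q}{N}.
\]
We apply Lemma~\ref{l:L}(ii) with $\zeta=\lambda N/\omega$, $a=\lambda\xi/\omega$ and $c=C_0+L(a)-q$.

Since $a\ge\lambda/\omega+y$, \eqref{e:sub} gives $\phi'(a)\ge\max\{\ell,q\}$. Hence $c\ge b$. Next, $a_1:=\max\{\lambda/\omega,y/2\}$ satisfies $\phi'(a_1)\le\max\{\ell,q\}$ and $a/a_1\le3\xi/(1+v)$. So \eqref{e:log} gives $c\le Cb\xi/(1+v)$. The lemma now yields
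\begin{equation}\label{e:Omega}
\re\Omega\ge\frac b{|N|^2},\qquad\frac{|\Omega|^2}{\re\Omega}\le\frac{Cc}{\xi}\le\frac{Cb}{1+v}.
\end{equation}
We claim that
\begin{equation}\label{e:cross}
-\re\int\Omega FG\dd m\le CY .
\end{equation}
Assume this, and put $X:=\int|F|^2\re\Omega\dd m<\infty$. Since $|F|^2=F\bar\gamma-FG$, the Cauchy--Schwarz inequality and \eqref{e:Omega} give $X\le C\sqrt{XY}+CY$. Thus $X\le CY$, and the proposition follows from \eqref{e:Omega}.

To prove \eqref{e:cross}, note that $FG/N\in z^{n+2}H^2$. So the term $C_0-q$ contributes nothing to the integral. In case (C) the function $L(\lambda N)/N$ is bounded and analytic, and the whole integral vanishes. It remains to treat case (I).

\emph{Step 2: reduction to the diameter.} Since $\xi$ is even, $N>0$ on $]-1,1[$. The function
\[
M(z):=\frac{2i\lambda z}{z^2-1}\,N(z)=-i\lambda\int\frac{\xi(\theta)\dd m(\theta)}{\frac12(z+z^{-1})-\cos\theta}
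\]
is analytic in the disc. Its real part is positive in the upper half-disc and negative in the lower one. For real $\rho\neq0$, $M(\rho)$ is a negative multiple of $i\rho$. On $\TT$, the function $\lambda N/\omega$ equals $M$ on the upper semicircle and $-M$ on the lower one.

Put $f:=FG/(zN)\in H^2$. Apply Cauchy's theorem to $L(M)f$ in the upper half-disc and to $L(-M)f$ in the lower one. We may first use half-discs of radius $r<1$ and then let $r\to1$. Indeed, $|L(\pm M)|\le C\log(2+|M|)$ has an $L^2$ majorant on the semicircles that is independent of $r$, and $f(\rho)=O((1-|\rho|)^{-1/2})$. On the diameter $L(-M)=\overline{L(M)}$. By Lemma~\ref{l:L}(i), we get
\[
\int\Omega FG\dd m=-\frac1\pi\int_{-1}^1f\im L(M)\dd\rho
=\frac1\pi\int_{-1}^1\frac{|\im L(M)|}{|\rho|N}\,FG\dd\rho .
\]
Now $-\re(FG)\le\frac14|F-\overline G|^2$, and
\[
F(\rho)-\overline{G(\rho)}=\int\frac{-2i\rho\sin\theta}{|1-\rho e^{i\theta}|^2}\,\gamma\dd m .
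\]
Since $1/\xi\le b/(1+v)$, it suffices to prove that
\begin{equation}\label{e:Schur}
\int_{-1}^1\Big(\int\frac{\omega|\gamma|\dd m}{|1-\rho e^{i\theta}|^2}\Big)^2\frac{{\rm d}\rho}{N(\rho)}\le C\int\frac{|\gamma|^2}\xi\dd m .
\end{equation}

\emph{Step 3: proof of \eqref{e:Schur}.} By the symmetry $z\mapsto-z$, we need only consider $\rho\ge0$. Put $\eta:=1-\rho$, so that $|1-\rho e^{i\theta}|$ is comparable to $\eta+|\theta|$. Let $A(\eta):=\eta^{-1}\int_0^{\min\{\eta,\pi\}}\xi\dd\theta$. Then $A(\eta)\le CN(\rho)$. For $\eta\le1$,
\[
A(\eta)=1+\frac1\eta\int_0^\eta v\dd t+\int_0^{\pi/2}\frac{v(t)\dd t}{\max\{t,\eta\}} .
\]
The last term is nonincreasing and dominates the middle one. Also $A(\eta')\le C$ for $\eta'\ge1$. Hence $A(\eta')\le CA(\eta)$ whenever $\eta\le1$ and $\eta'\ge\eta$. It follows that
\[
\int\frac{\eta^{1/2}\xi\dd m}{(\eta+|\theta|)^{3/2}}\le C\sum_{j\ge0}2^{-j/2}A(2^j\eta)\le CN(\rho).
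\]
By the Cauchy--Schwarz inequality,
\[
\Big(\int\frac{|\theta||\gamma|\dd m}{(\eta+|\theta|)^2}\Big)^2\le CN(\rho)\int\frac{|\gamma|^2}{\xi}\,\frac{|\theta|^{1/2}}{\eta^{1/2}(\eta+|\theta|)}\dd m .
\]
The last kernel has integral $\pi$ over $0<\eta<\infty$. This proves \eqref{e:Schur}.
\end{proof}

\begin{theorem}[Truncation]\label{t:trunc}
With the notation \eqref{e:data}, there is a polynomial $P$ in $z$, of degree at most $n$, such that $\kappa:=|P|/\sqrt b-1$ satisfies
\[
\int\kappa^2(1+v)\dd m\le C\Big(\int\min\{v,v^2\}\dd m+d_n(\lambda)^2\Big).
\]
\end{theorem}
\begin{proof}
Let $O:=\exp(\frac12\mathcal H\log b)$. Then $|O|^2=b$ on $\TT$, $O\in H^2$ and $1/O\in H^\infty$. Let $P$ be the orthogonal projection of $O/N$ onto the polynomials of degree at most $n$, in the $L^2$ space with weight $(1+v)/b$. The function
\[
\gamma:=(O/N-P)(1+v)/b
\]
satisfies the hypotheses of Proposition~\ref{p:weight}. With $F$ and $Y$ as there,
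\[
Y=\int\Big|\frac ON-P\Big|^2\frac{1+v}b\dd m=\int\gamma\,\frac{\overline O}{\overline N}\dd m=\int\frac{Fb}{O\overline N}\dd m .
\]
The trigonometric polynomial $r:=1+\ell_n-q$ has degree at most $n$, so $\int Fr/(ON)\dd m=0$. Subtracting this integral gives
\[
Y=\int\frac F{ON}\Big(b\Big(\frac N{\overline N}-1\Big)+b-r\Big)\dd m
\le C\sqrt Y\Big(\Big\|\frac N{\overline N}-1\Big\|_2+\|b-r\|_2\Big),
\]
where we used Proposition~\ref{p:weight} and $b\ge1$.

Now $|N/\overline N-1|\le2|1-1/N|$ and $b-r=(q-\ell)^++\ell-\ell_n$. By \eqref{e:sub} and \eqref{e:log}, $(q-\ell)^+$ vanishes where $v\le1$, and is at most $C\log(2v)\le C\sqrt v$ elsewhere. With \eqref{e:cut}, this bounds $Y$ by the right side of the asserted inequality. Finally,
\[
|\kappa|\le\frac{|P-O/N|}{\sqrt b}+1-\frac1{|N|},\qquad
\Big(1-\frac1{|N|}\Big)^2(1+v)\le2\Big|1-\frac1N\Big|^2+2v1_{\{v>1\}} .
\]
Another application of \eqref{e:cut} completes the proof.
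\end{proof}

\section{Convergence and divergence for classical moments}\label{s:B}

\subsection{Truncated entropies}

Assume that $\phi\in\mathcal S$ satisfies \eqref{e:G}. For $\lambda\ge1$ and $\ell=\phi'(\lambda/\omega)$, define
\[
\Phi_\lambda(u):=\int_0^u(\ell-\phi'(a))^+\dd a,\qquad J_\lambda(x):=\int\Phi_\lambda(x)\dd\mu .
\]
We suppress the dependence of $\Phi_\lambda$ on $\theta$. As a function of $u\ge0$, it is concave and nondecreasing. It equals $\ell u-\phi(u)$ for $u\le\lambda/\omega$, and is constant after that. For $0<a\le\lambda/\omega$, \eqref{e:log} gives
\[
\ell-\phi'(a)\le C\log\frac{2\lambda}{\omega a}+(\phi'(1)-\phi'(a))^+ .
\]
Integrating in $a$, we find
\begin{equation}\label{e:Phi}
\omega\,\Phi_\lambda(u)\le C\lambda\min\{1,(\omega u/\lambda)^{3/4}\}+C .
\end{equation}
We measure the large values of $x\ge0$ by
\[
\tau_\lambda(x):=\int x\min\{1,\sqrt{x/\lambda}\}\dd\mu .
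\]
The next result says that $T_nx$ does almost as well as $x$ for every truncated entropy $-J_\lambda$.

\begin{proposition}\label{p:trunc}
Let $x\in\mathcal D$ and $\lambda\ge\max\{1,\int x\dd\mu\}$. Then
\[
J_\lambda(x)\le J_\lambda(T_nx)+C\eps,\quad\text{where }\ \eps:=\tau_\lambda(x)+\tau_\lambda(T_nx)+\lambda^{-1}+\lambda d_n(\lambda)^2 .
\]
\end{proposition}
\begin{proof}
Write $y:=T_nx=\psi'(q)$ and use the notation of Theorem~\ref{t:trunc}. Put $\tilde v:=\omega x/\lambda$. Since $\omega\le1$, that theorem gives
\begin{equation}\label{e:small}
\lambda\int\Big(\min\{v,v^{3/2}\}+\min\{\tilde v,\tilde v^{3/2}\}+\kappa^2(1+v)\Big)\dd m\le C\eps .
\end{equation}
By \eqref{e:sub},
\begin{equation}\label{e:super}
\Phi_\lambda(u)-\Phi_\lambda(y)\le(b-1)(u-y)\qquad(u\ge0).
\end{equation}
Taking $u=0$ and using \eqref{e:Phi}, we get $bv\le Cv^{3/4}+C/\lambda$ where $v\le1$. Where $v>1$ we have $b=1$. Thus
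\[
bv\le C(1+v),\qquad\frac{b^2v^2}{1+v}\le C\min\{v,v^{3/2}\}+\frac C{\lambda^2}.
\]
Since $2bv|\kappa|\le\kappa^2(1+v)+b^2v^2/(1+v)$, \eqref{e:small} gives
\[
\int|P|^2y\dd\mu=\lambda\int bv(1+\kappa)^2\dd m\le\int by\dd\mu+C\eps .
\]
The functions $x$ and $y$ have the same integral against $1$ and against $|P|^2$. In case (I), the odd part of $|P|^2$ contributes nothing.

Put $\eta:=\min\{1,2|\kappa|\}$. Then $|P|^2\ge b(1-\eta)$, and so
\[
\int b\big((1-\eta)x-y\big)\dd\mu\le C\eps .
\]
Now use \eqref{e:super} with $u=(1-\eta)x$. By concavity, $\Phi_\lambda(u)\ge(1-\eta)\Phi_\lambda(x)$. We obtain
\[
J_\lambda(x)-J_\lambda(y)\le C\eps+\int\eta\,\big(x+\Phi_\lambda(x)\big)\dd\mu .
\]
By \eqref{e:Phi}, the last integral is at most
\[
\lambda\int_{\{\tilde v>1\}}\tilde v\dd m+C\lambda\int\big(\eta^2+\min\{1,\tilde v^{3/2}\}+\lambda^{-2}\big)\dd m ,
\]
which is at most $C\eps$ by \eqref{e:small}.
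\end{proof}

\subsection{Oscillating estimates}

Now let $\phi\in\mathcal S$ be arbitrary. For $w,\alpha>0$, choose $h=h(w,\alpha)$ such that
\[
X(t):=\psi'(h+\alpha\cos t)
\]
has mean $w$ on the circle. By monotonicity, $X$ does not depend on the choice of $h$. Put
\[
\delta(w,\alpha):=\int(1-\cos t)X(t)\dd m(t)>0 .
\]

\begin{lemma}\label{l:cell}
\begin{enumerate}
\item[\rm(i)] As $\alpha\to\infty$, $\delta(w,\alpha)\to0$ locally uniformly in $w>0$. Where $\delta<w$, the number $h$ is unique and depends continuously on $(w,\alpha)$.
\item[\rm(ii)] If \eqref{e:G} fails, then $\limsup_{\alpha\to\infty}\alpha\,\delta(w,\alpha)=+\infty$ for every $w>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i): For $0<s<\pi$, compare $X$ with $\tilde X:=(\pi w/s)1_{\{|t|\le s\}}$, which also has mean $w$. Since $h+\alpha\cos t\in\partial\phi(X(t))$, the subgradient inequality gives
\[
\delta\le\frac{ws^2}2+\frac1\alpha\Big(\int\phi(\tilde X)\dd m-\min\phi\Big).
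\]
This proves the first assertion. If two values of $h$ give the mean $w$, then $\psi'$ is constant on $[h-\alpha,h+\alpha]$, and so $\delta=w$. Continuity follows from uniqueness and the local boundedness of $h$.

(ii): Let $D>0$. By (i), $X(0)=\max X$ is continuous for large $\alpha$ and tends to $\infty$. There are arbitrarily large $u$ with $\phi'(2u)-\phi'(u)\ge D$. So we can choose such a $u>w$, and then $\alpha$, with $X(0)=3u$.

Then $h+\alpha\ge\phi'(2u)$. Hence $u\le X\le3u$ wherever $\alpha(1-\cos t)\le D$. As $u>w$, this set is a proper arc $|t|\le t_0$, and $\alpha(1-\cos t_0)=D$. At least a quarter of the mass of $X$ therefore lies in $|t|\ge t_0/2$, where $\alpha(1-\cos t)\ge D/4$. Thus $\alpha\delta\ge Dw/16$. Since $\delta\le2w$, we also have $\alpha\ge D/32$.
\end{proof}

\begin{proposition}\label{p:osc}
Suppose that \eqref{e:G} fails. Let $w\in\mathcal D$ be smooth, positive, and constant near $\theta=0$. For all small $\eps>0$ and all $n\ge n_0(w,\eps)$, there is $x\in\mathcal D$ with
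\[
\int|x-w|\dd m\le C_w\eps,\qquad\int\min\{1,T_nx\}\dd m\le C_w\eps^{1/3}.
\]
\end{proposition}
\begin{proof}
Let $\eps<1/4$ be so small that $w$ is constant for $|\theta|\le2\eps$. Put $\omega_0:=\max\{\omega,\eps\}$ and $\chi:=\omega/\omega_0$.

\emph{Step 1: parameters.} Polynomials in $z$ are uniformly dense in the continuous functions on a closed proper arc. So there is a polynomial $A$, divisible by $z^3$, with
\[
|\omega_0A-1|\le\eps\qquad(\eps\le|\theta|\le\pi).
\]
By symmetrization we may assume that its coefficients are real. By Lemma~\ref{l:cell}(i), choose $\Lambda>0$ such that $\delta(w(\theta),\alpha)\le\eps w(\theta)$ whenever $\alpha\ge\Lambda/w(\theta)$. By Lemma~\ref{l:cell}(ii), choose $\alpha_1\ge\Lambda/w(0)$ with
\begin{equation}\label{e:alpha}
\alpha_1\delta(w(0),\alpha_1)>\Lambda\|A\|_\infty .
\end{equation}
Let $\alpha(\theta)\ge\Lambda/w(\theta)$ be a smooth function, equal to $\alpha_1$ for $|\theta|\le\eps$ and to $\Lambda/w$ for $|\theta|\ge2\eps$. In case (I) we take it even. Put $a:=z\exp(\mathcal H\log\alpha)$, so that $|a|=\alpha$ on $\TT$.

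\emph{Step 2: functions of two variables.} For $f$ on $\TT^2$, write $f_k(\theta):=\int f(\theta,t)e^{-ikt}\dd m(t)$. Define
\[
Q(\theta,t):=h(w(\theta),\alpha(\theta))+\re\big(\overline{a(\theta)}e^{it}\big),\qquad X:=\psi'(Q).
\]
Then $X_0=w$ and $X_1=r\alpha/a$, where $r:=w-\delta(w,\alpha)$ satisfies $(1-\eps)w\le r<w$. Put
\[
Y:=X_1-\Lambda\omega_0A/a,\qquad c:=\Lambda/\alpha\le w .
\]
Then $|Y|=|r-c\,\omega_0A|$, and we claim that $|Y|<w$ everywhere. For $|\theta|\le\eps$ this follows from \eqref{e:alpha}. Elsewhere $|Y|\le|r-c|+\eps c$, which is at most $r$ if $c\le r$, and at most $2\eps w$ if $c>r$. In particular, $|Y|\le2\eps w$ for $|\theta|\ge2\eps$.

Consequently the function
\[
W(\theta,t):=w\re\frac{w+Ye^{it}}{w-Ye^{it}}
\]
is continuous and positive, with $W_0=w$ and $W_1=Y$. The function $R:=(W-X)/\omega_0$ is continuous, with
\[
R_0=0,\qquad R_1=-\Lambda A/a\in z^2H^\infty .
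\]

\emph{Step 3: the density.} Let $Q'$ and $R'$ be the Fej\'er means of $Q$ and $R$, of degree $j$ in each variable, and let $X':=\psi'(Q')$. As $j\to\infty$, $X'+\omega_0R'\to W$ uniformly. For large $j$, therefore,
\[
X'+\omega R'=(1-\chi)X'+\chi(X'+\omega_0R')\ge0 .
\]
For $n>j$, put
\[
q(\theta):=Q'(\theta,(n+1)\theta),\qquad x(\theta):=(X'+\omega R')(\theta,(n+1)\theta).
\]
In case (I), all our functions on $\TT^2$ are invariant under $(\theta,t)\mapsto(-\theta,-t)$, so $q$ and $x$ are even. Since $a$ is analytic and vanishes at the origin, $Q'_1$ has only negative frequencies. Hence $q\in V_n$.

The function $\omega^2$ is a trigonometric polynomial of degree at most $2$. By the properties of $R_0$ and $R_1$,
\[
\omega\,(x-\psi'(q))=\omega^2R'(\theta,(n+1)\theta)
\]
has only frequencies of modulus greater than $n$. So $x\in\mathcal D$, and $T_nx=\psi'(q)$ by Lemma~\ref{l:dual2}.

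\emph{Step 4: estimates.} For continuous $f$ on $\TT^2$, we have $\int f(\theta,(n+1)\theta)\dd m\to\iint f\dd m\dd m$. As $n\to\infty$ and then $j\to\infty$, the two integrals in the statement therefore tend to
\[
\iint|(1-\chi)X+\chi W-w|\dd m\dd m\qquad\text{and}\qquad\iint\min\{1,X\}\dd m\dd m .
\]
In the first, the integral over $t$ is at most $2w$ for every $\theta$. Outside the set $\{|\theta|<2\eps\}\cup\{\omega<\eps\}$, which has measure $O(\eps)$, we have $\chi=1$ and $|W-w|\le8\eps w$. So the first limit is $O(\eps)$.

In the second, the set $|t-\arg a|\le\eps^{1/3}$ has measure $O(\eps^{1/3})$. Off this set, $X$ has mass at most $\eps w/(1-\cos\eps^{1/3})=O(\eps^{1/3})$.
\end{proof}

\subsection{The dichotomy}

\begin{theorem}[Classical moments]\label{t:B}
Let $\phi\in\mathcal S$, and consider the trigonometric or the Hausdorff moment problem.
\begin{enumerate}
\item[\rm(i)] If $\phi(2u)-2\phi(u)=O(u)$ as $u\to\infty$, then $T_nx\to x$ in $L^1(\mu)$ for every $x\in\mathcal D$.
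\item[\rm(ii)] Otherwise, there is a dense $G_\delta$ set of $x\in\mathcal D$ for which a subsequence of $(T_nx)$ tends to $0$ in measure.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Put $x_n:=T_nx$. These functions have the same mass as $x$, and $x_n\mu\to x\mu$ weak$^*$ by the Weierstrass theorem. It suffices to show that every subsequence has a further subsequence converging to $x$ in norm.

We may thus assume that, for every $R\in\NN$, the functions $\min\{x_n,R\}$ converge weak$^*$ in $L^\infty(\mu)$ to some $g_R$. Then $g_R$ increases with $R$ to a function $g\le x$. By \eqref{e:Phi}, $\omega\Phi_\lambda\le C\lambda$. So the concave functional $J_\lambda$ is norm continuous on the positive cone of $L^1(\mu)$, and hence weakly upper semicontinuous. Moreover,
\[
J_\lambda(x_n)\le J_\lambda(\min\{x_n,R\})+C\lambda\,m\{x_n>R\},
\]
and $\sup_nm\{x_n>R\}\to0$ as $R\to\infty$. Thus $\limsup_nJ_\lambda(x_n)\le J_\lambda(g)$. Proposition~\ref{p:trunc} now gives, for all large $\lambda$,
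\[
\int\big(\Phi_\lambda(x)-\Phi_\lambda(g)\big)\dd\mu\le C\Big(1+\int x\dd\mu\Big).
\]
The integrand is nonnegative, and on $\{g<x\}$ it increases to $+\infty$ with $\lambda$. Hence $g=x$. Therefore
\[
\lim_n\int(x_n-R)^+\dd\mu=\int(x-g_R)\dd\mu\to0\qquad(R\to\infty),
\]
and $(x_n)$ is uniformly integrable.

It follows that $x_n\to x$ weakly in $L^1(\mu)$, and that
\[
\eps_\lambda:=\tau_\lambda(x)+\sup_n\tau_\lambda(x_n)+\lambda^{-1}\to0\qquad(\lambda\to\infty).
\]
By weak upper semicontinuity and Proposition~\ref{p:trunc},
\[
\limsup_n\int\Big(\Phi_\lambda\big(\tfrac{x_n+x}2\big)-\tfrac12\Phi_\lambda(x_n)-\tfrac12\Phi_\lambda(x)\Big)\dd\mu\le C\eps_\lambda .
\]
The integrand is nonnegative. Where $x_n,x\le\lambda$, it equals $\frac12\phi(x_n)+\frac12\phi(x)-\phi(\frac{x_n+x}2)$. Letting $\lambda\to\infty$, we obtain for each $R$ that
\[
\int_{\{x_n,x\le R\}}\Big(\tfrac12\phi(x_n)+\tfrac12\phi(x)-\phi\big(\tfrac{x_n+x}2\big)\Big)\dd\mu\to0 .
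\]
By strict convexity and Markov's inequality, $x_n\to x$ in measure. Uniform integrability then gives convergence in norm.

(ii): For $k\in\NN$, let $\mathcal U_k$ be the set of $x\in\mathcal D$ such that $\int\min\{1,T_nx\}\dd m<1/k$ for some $n\ge k$. It is open by Lemma~\ref{l:dual2}. It is dense by Proposition~\ref{p:osc}, since the functions $w$ allowed there are dense in $\mathcal D$. By Baire's theorem, $\bigcap_k\mathcal U_k$ is the required set.
\end{proof}

\section{Examples and applications}\label{s:ex}

\begin{example}[Barriers]\label{x:bar}
Let $\phi$ be Legendre, and suppose that $\scal{\nabla\phi(u)}{v-u}\le\vartheta$ for all $u,v\in U$. Every nondegenerate self-concordant barrier with parameter $\vartheta$ has this property \cite[Section~2.3]{NN}. For $v^*=\nabla\phi(u_0)$ we get
\[
\Gamma(v,v^*)\le2\vartheta+\scal{v^*}{u_0-v}.
\]
So the equivalent conditions of Theorem~\ref{t:A} hold.
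\end{example}

\begin{example}[Burg and log-determinant entropies]
The function $-\log\det$ on the positive definite $k\times k$ matrices satisfies the hypothesis of Example~\ref{x:bar} with $\vartheta=k$. Let $x$ be an integrable matrix function on $\TT^d$ that is positive definite almost everywhere. Let $\Lambda_n\ni0$ be finite symmetric sets increasing to $\mathbb Z^d$. Among the positive semidefinite trigonometric polynomials with frequencies in $\Lambda_n$, let $p_n$ maximize
\[
\int_{\TT^d}\big(\log\det p-\operatorname{tr}(px)\big).
\]
Then $p_n^{-1}\to x$ in $L^1$, whether or not $\log\det x$ is integrable.

For $d=k=1$ and $\Lambda_n=\{-n,\dots,n\}$, $p_n$ is the squared modulus of the $n$th orthonormal polynomial of $x\dd m$. We recover the convergence theorem of \cite{Rak,MNT} for densities. For $d=3$, the Watson integral example of \cite{BL93} and \cite[Section~5]{BY} shows that $(P_n)$ may have no solution. The estimates converge nonetheless, and the mass they lose through nonattainment tends to zero.
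\end{example}

\begin{example}[Integrands on the half-line]\label{x:half}
Let $\phi$ be Legendre with $U=\left]0,\infty\right[$. The conditions of Theorem~\ref{t:A} hold if and only if $\phi'$ is bounded above and $u\phi'(u)$ is bounded below near $0$.

For necessity, take $u=v/2$ with $v$ large, and $u=2v$ with $v$ small, in \eqref{e:Gamma}. For sufficiency, the product $(\phi'(u)-v^*)(v-u)$ is at most $(\sup\phi'-v^*)v$ when $u<v$. When $u>v$ it is at most $u(v^*-\phi'(u))^+$, which is bounded.
\end{example}

\begin{example}[Strongly rotund entropies]
The Boltzmann--Shannon integrand $u\log u-u$ satisfies \eqref{e:G}. Its estimates from classical moments therefore converge for every density, although by Example~\ref{x:half} they can diverge for other moment systems.

This integrand lies on the boundary in Theorem~\ref{t:B}. If $\phi'(u)=\log^\beta(1+u)$ with $\beta>0$, then every density is recovered when $\beta\le1$, and the estimates diverge generically when $\beta>1$. They also diverge generically for the integrands $u^p$ on $[0,\infty[$ with $p>1$. Since \eqref{e:log} excludes unbounded jumps of $\phi'$, generic divergence can occur with arbitrarily slow superlinear growth.
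\end{example}

\begin{remark}
The proof of Theorem~\ref{t:B}(i) uses analytic functions of one variable. We do not know whether \eqref{e:G} remains sufficient for polynomial moments in two or more variables.
\end{remark}

\end{document}
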